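# Complete Fault Tolerance Without an Extra Layer Can Cost as Much as Memorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of making a feedforward sigmoidal net tolerate every single fault is determined, for a family of tasks, when no layer may be added. Phatak and Koren showed that replication needs at least three groups of hidden units if some link into an output unit is essential. It is shown here that the required redundancy can be unbounded, even if the topology and all weights are chosen anew.

The starting point is any nonconstant classifier with at least two real inputs and $L\ge1$ fully connected hidden layers of width at least two, whose weights are algebraically independent. A task is formed by placing $n$ pairs of patterns at random across an arc of its decision boundary. With probability tending to one as the gap within the pairs shrinks, every net that solves the task with at most $L$ hidden layers and fewer than $n$ parameters has an essential output link.

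This bound is tight up to a constant factor for every $L$. It is asymptotically exact for $L\ge3$, where complete fault tolerance is attained with $n+O(n^{5/6})$ parameters by storing the pairs. With one extra layer, triplication and voting suffice regardless of $n$. For $L=1$, a version with a gap of order $n^{-3}$ is also proved. For deeper nets, no explicit estimate of the gap is obtained.

## I Introduction

A feedforward net can be protected against a fault in two ways. Triple Modular Redundancy (TMR), which goes back to von Neumann [1], runs three copies and places a voter after them, at the price of one more layer. Alternatively, the depth is kept and the weighted sum at the output unit absorbs the error.

Phatak and Koren [2] examined the second way. They replicated the hidden units of a seed net and proved that three groups are necessary whenever the disconnection of some output link causes an error. Their simulations needed many more groups, and they concluded that TMR is the better choice for most nets. Their theorem leaves two possibilities open. Another net for the same task might have no essential output link, and a method other than replication might achieve a small redundancy at the same depth.

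Later work has mostly supplied constructions and guarantees for given nets. Tchernev, Mulvaney and Phatak [3] studied completely fault tolerant encoders. El Mhamdi and Guerraoui [4] bounded the number of failures a net can survive in terms of its weights. Raviv et al. [5] and Zlokapa et al. [6] protected neurons with error correcting codes.

The closest lower bounds come from circuit complexity. Goldmann, Håstad and Razborov [7] showed that large weights at the top of a depth two threshold circuit can be exponentially costly to remove, unless a layer is added. Hatami, Hosseini and Lovett [8] found sign matrices of sign rank three with exponentially small discrepancy. Tolerance of saturated weights forces a margin, so these results bear on that fault model for one hidden layer. They do not address deeper nets. Li et al. [9] give recent bounds for sigmoidal nets on Boolean inputs and discuss the difficulty of unrestricted weights. We know of no published bound that separates tolerant from ordinary sigmoidal nets at every depth.

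This paper closes both possibilities left open by [2], in the worst case over tasks. For every generic seed, as defined below, there are tasks solved by the seed on which a tolerant net of the same depth needs one parameter for every two patterns. This is also, up to a constant factor, the cost of storing arbitrary pairs of patterns, and from three hidden layers on the factor tends to one. The lower bound uses only disconnections of output links. The matching constructions tolerate every fault considered in [2]. The hard tasks have real inputs lying very close to the decision boundary, and no claim is made about Boolean or well separated data.

Section II defines the model. Section III gives the constructions and Section IV the lower bound. Section V obtains an explicit gap for one hidden layer, and Section VI considers partial fault tolerance. The main technical lemma is proved in the appendix.

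## II Topology and Fault Model

**(a) Topology :** A net has a fixed number $d\ge2$ of real inputs, layers of hidden units, and one output unit. Links may skip layers. The *resultant input* of a unit is the weighted sum of its inputs minus its bias. A unit with resultant input $s$ outputs

$$\varphi(s)=a\,\sigma(s)-b,\qquad \sigma(s)=\frac1{1+e^{-s}},$$

where $(a,b)$ is one of the choices $(2,1)$, $(1,\frac12)$, $(1,0)$ used in [2]. A pattern is classified by the sign of the resultant input of the output unit, and zero counts as an error. A *task* is a finite set of patterns with labels $\ell=\pm1$. The *parameters* of a net are its weights and biases, which are unrestricted real numbers.

**(b) Fault Model :** Let $W$ be the largest magnitude of a parameter, or a fixed saturation level if that is larger. A fault sets one weight to $0$ or $\pm W$, or one bias to $\pm W$. A net is *completely fault tolerant* if it solves the task both without faults and under every single fault. A link is *essential* if setting its weight to $0$ causes an error.

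The *$g$-fold replication* of a net has $g$ copies of the hidden units and of the links into the output unit. Its output bias is multiplied by $g$.

**(c) Seeds and Tasks :** A net with $L\ge1$ hidden layers is a *generic seed* if

1. every hidden layer has at least two units;
2. consecutive layers are fully connected, and the weights of these links are algebraically independent over $\mathbb Q$;
3. the resultant input $F$ of the output unit takes both signs.

The independence in condition 2 holds for almost all weights. Biases and layer skipping weights are arbitrary.

Below, "definable" means first order definable, with parameters, in the real field with exponentiation. This structure is o-minimal [10]. Hence definable sets have cell decompositions, and the members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals [11].

Since $F$ is analytic, two points where it has opposite signs can be joined by an axis parallel path at whose corners $F\ne0$, after a small perturbation. So $F$ has opposite signs at the ends of some axis parallel segment. Call that coordinate $y$, call another one $x$, and freeze the rest.

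Decompose the $(x,y)$ plane into cells on which the sign of $F$ is constant. By analyticity, $F\neq0$ on the open cells. Over some interval of $x$, two adjacent bands therefore carry opposite signs. This gives a compact interval $I$ of positive length and a continuous definable $\gamma:I\to\mathbb R$ with $F(x,\gamma(x))=0$, such that $F$ has opposite signs at

$$(x,\ \gamma(x)+\varepsilon)\quad\text{and}\quad(x,\ \gamma(x)-\varepsilon)\tag{1}$$

for all $x\in I$ and all small $\varepsilon>0$. We call (1) the *pair at $x$*.

The *boundary task* $\mathcal T(n,\varepsilon)$ consists of the pairs at $n$ independent uniform points of $I$, labelled by the seed. More generally, a *paired task* consists of patterns $(x_j,y_j\pm\varepsilon)$, $1\le j\le n$, with distinct $x_j$ and arbitrary $y_j$. All its upper patterns have one label and all its lower patterns the other.

## III Procedures to Build a Fault Tolerant Net

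All the constructions use the same output stage.

**Lemma 1 :** *Let $T_1,T_2,T_3$ be sums, with coefficients $\pm1$, of the outputs of three disjoint sets of hidden units. Suppose that for every pattern, with label $\ell$,*

*(i) without faults, all three values $\ell T_i$ are at least $0.9a$;*

*(ii) if any one hidden unit outputs an arbitrary value in $[-b,a-b]$, two of them are at least $0.9a$ and the third is at least $-1.1a$.*

*Then an output unit with resultant input $W(T_1+T_2+T_3)$ makes the net completely fault tolerant, for all large $W$.*

**Proof :** Take $W$ larger than all other parameter magnitudes and the saturation level. A faulty weight or bias of a hidden unit is covered by (ii), and leaves a margin of $0.7aW$. A fault at the output unit moves its resultant input by at most $2aW$, while the fault free margin is at least $2.7aW$. **Q. E. D.**

The first construction is ordinary TMR, written with sigmoidal units.

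**Theorem 1 :** *A task solved by a net with $N$ hidden units in $L$ layers is solved by a completely fault tolerant net with $3N+6$ hidden units in $L+1$ layers.*

**Proof :** Take three copies of the hidden units. Follow each copy by two units with resultant inputs $\pm\kappa F$, where $F$ is the resultant input of the original output unit. Their difference is $T_i=a\tanh(\kappa F/2)$. Lemma 1 applies for large $\kappa$. **Q. E. D.**

The other constructions store the patterns and make no use of a seed. Part (iii) uses row and column checksums, an idea of Huang and Abraham [12].

**Theorem 2 :** *Every paired task with $n$ pairs is solved by completely fault tolerant nets with*

*(i) one hidden layer and $O(n)$ parameters;*

*(ii) two hidden layers, $O(\sqrt n)$ hidden units and $O(n)$ parameters;*

*(iii) three hidden layers and $n+O(n^{5/6})$ parameters.*

*The implied constants are absolute.*

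**Proof :** Assume that the upper patterns have label $+1$. Since $\sigma$ is an affine function of $\varphi$, a hidden unit can supply either one to later hidden units.

(i) Choose a linear form $t$ in $x,y$ that takes distinct values on the patterns. The sum $\sum_{k=1}^{2n+1}(-1)^{k+1}\operatorname{sign}(t-\beta_k)$, with increasing thresholds $\beta_k$, starts at $-1$ and changes sign at each threshold. Place the thresholds so that it equals the label on every pattern. Let each $T_i$ be a separate copy of

$$\sum_k(-1)^{k+1}\big[\varphi(\kappa(t-\beta_k))-\varphi(-\kappa(t-\beta_k))\big].$$

For large $\kappa$ this is close to $\ell a$. A faulty unit changes one copy by at most $a$, so Lemma 1 applies.

(ii) Let $r=\lceil\sqrt n\rceil$, and add dummy pairs to make $r^2$ in all. Sort the pairs by $x$ and cut them into $R=r$ runs of $r$ pairs. For each run $j$ there is a function

$$z_j(x)=\sum_{k=1}^r c_{jk}\,\sigma(x-k)\tag{2}$$

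whose graph passes through the midpoints of its pairs. Indeed, $\sigma(x-k)=e^x/(e^x+e^k)$, so the interpolation matrix is a nonsingular Cauchy matrix with rescaled rows.

Put $u_0=1$ and $u_R=0$. For $0<j<R$, put $u_j=\sigma(\kappa'(x-\beta_j))$ with $\beta_j$ between runs $j$ and $j+1$. Define

$$G_j=\Lambda(1-u_{j-1}+u_j),\qquad \Delta_j=\varphi\big(\kappa(y-z_j-G_j)\big)-\varphi\big(\kappa(z_j-y-G_j)\big).\tag{3}$$

Each $T_i$ is a separate copy of $\sum_j\Delta_j$. The units $\sigma(x-k)$ and $u_j$ form the first layer. The units in (3) form the second.

Let $Z$ bound $|y-z_j|$ for all patterns and all possible outputs of the units that supply $z_j$, and take $\Lambda=2Z+2$. Choose $\kappa'$ so that $G_j\le\varepsilon/4$ on run $j$ and $G_j\ge\Lambda/2$ on all other runs. As $\kappa\to\infty$, the following limits hold uniformly.

- If $G_j\ge\Lambda/2$, then $\Delta_j\to0$, even when $z_j$ is corrupted.
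- On run $j$, if $G_j$ is intact and $z_j$ is accurate to within $\varepsilon/4$, then $\Delta_j\to\ell a$.

Also, $|\Delta_j|\le a$ always. A faulty unit in (3) affects one $\Delta_j$. A faulty unit supplying the $z_j$ matters only for the run of the current pattern. A faulty $u_j$ affects $\Delta_j$ and $\Delta_{j+1}$, but $G_j+G_{j+1}\ge\Lambda$ whatever its value, so one of the two still tends to $0$. In every case at most one term of one $T_i$ is uncontrolled, and the other terms tend to $0$ or $\ell a$. Lemma 1 applies.

(iii) Let $h=\lceil n^{1/6}\rceil$ and $r=h^2$. Pad to $h^6$ pairs and form $R=h^2r$ runs of $r$ pairs. Index the functions (2) as $z_{\alpha\beta k}$, with $\alpha,\beta\le h$ and $k\le r$.

A *bank* has its own $r$ first layer units $\sigma(x-1),\dots,\sigma(x-r)$. It also has $r$ second layer units $\varphi(\eta z)$, each for a function $z$ of the form (2). Such a unit is read as $(\varphi(\eta z)-\varphi(0))/(\eta\varphi'(0))$, which tends to $z$ as $\eta\to0$. With $k$ running from $1$ to $r$ in each bank, provide

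- one bank for each $(\alpha,\beta)$, holding the $z_{\alpha\beta k}$;
- one bank for each row $\alpha$, holding the sums $\sum_\beta z_{\alpha\beta k}$;
- one bank for each column $\beta$, holding the sums $\sum_\alpha z_{\alpha\beta k}$.

Each $z_{\alpha\beta k}$ can now be read in three ways: directly, as its row sum minus the rest of the row, and as its column sum minus the rest of the column. The three readings use disjoint sets of banks. Choose $\eta$ so that all fault free readings are accurate to within $\varepsilon/4$ on the patterns.

Build $T_1,T_2,T_3$ from (3), now in the third layer, with $T_i$ using the $i$th reading and its own units $u_j$. Choose $\Lambda,\kappa',\kappa$ as before. A fault in a bank corrupts at most one reading for the current run, so the argument of (ii) applies.

The banks have $(h^2+2h)(r^2+O(r))=h^6+O(h^5)$ parameters. The other $O(h^4)$ hidden units have fan-in $O(h)$, and the output unit has fan-in $O(h^4)$. The total is $n+O(n^{5/6})$. **Q. E. D.**

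## IV A Lower Bound on Redundancy

A net *protects* a pair if it classifies both patterns correctly, and still does so after any one link into the output unit is disconnected.

**Theorem 3 :** *Fix a generic seed with $L$ hidden layers and integers $n,g\ge1$. With probability tending to $1$ as $\varepsilon\to0$, the task $\mathcal T(n,\varepsilon)$ has the following property. For every net with at most $L$ hidden layers and $p$ parameters, the $g$-fold replication of the net protects at most $p$ pairs.*

The case $g=1$ says that every such net that solves the task with fewer than $n$ parameters has an essential output link. The net may be chosen after the task is known.

**Corollary 1 :** *Fix a generic seed with $L$ hidden layers and an integer $n$. With probability tending to $1$ as $\varepsilon\to0$, the minimum sizes of completely fault tolerant nets for $\mathcal T(n,\varepsilon)$ with at most $L$ hidden layers are as follows. The implied constants depend only on $d$.*

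| Hidden layers | Fewest parameters | Fewest hidden units |
|---|---|---|
| $L=1$ | between $n$ and $O(n)$ | $\Theta(n)$ |
| $L=2$ | between $n$ and $O(n)$ | $\Theta(\sqrt n)$ |
| $L\ge3$ | between $n$ and $n+O(n^{5/6})$ | $\Theta(\sqrt n)$ |

This follows from Theorems 2 and 3, since $N$ hidden units carry $O(N^2)$ parameters, and $O(N)$ if they form one layer. By contrast, the seed and its TMR version from Theorem 1 have sizes independent of $n$.

To prove Theorem 3, write the resultant input of the output unit as

$$S=t_0+t_1+\dots+t_k,$$

where $t_0$ is minus the bias and $t_1,\dots,t_k$ are the contributions of the links. Call a pair *$\delta$-clear* if $S$ has opposite signs on its two patterns, and $|S|\ge\delta\max_i|t_i|$ on at least one of them. For a fixed topology and parameter vector $\theta\in\mathbb R^p$, let $B(\theta,\varepsilon)$ be the set of $x\in I$ whose pair is $\delta$-clear.

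**Lemma 2 :** *Fix a generic seed with $L$ hidden layers, a topology with at most $L$ hidden layers, and $\delta,\omega>0$. There is $\varepsilon_1>0$ such that, for all $0<\varepsilon<\varepsilon_1$ and all $\theta$, the set $B(\theta,\varepsilon)$ contains no interval of length $\omega$.*

Thus a net of the same depth can follow an arc of the boundary only through nearly exact cancellation at its output unit. The difficulty is that $\theta$ may depend on $\varepsilon$ and may be unbounded. The proof is in the appendix.

The next lemma counts the isolated places at which a net can do better. Counting parameters against close pairs is in the spirit of Sontag's bound for shattering [13]. We use the following result of Karpinski and Macintyre, in the form of [14, Theorem 1.1]: a definable family of sets indexed by $\mathbb R^p$ cuts out at most $cq^p$ subsets of any $q$ points, where $c$ depends only on the family.

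**Lemma 3 :** *Fix the seed, the topology and $\delta$ as in Lemma 2, and fix $n$. The probability that some $\theta$ makes more than $p$ pairs of $\mathcal T(n,\varepsilon)$ $\delta$-clear tends to $0$ with $\varepsilon$.*

**Proof :** The sets $B(\theta,\varepsilon)$ form a definable family, so each has at most $\nu$ components for some constant $\nu$. Divide $I$ into $q$ equal cells. By Lemma 2, once $\varepsilon$ is small, every $B(\theta,\varepsilon)$ meets at most $2\nu$ cells.

Regard "$B(\theta,\varepsilon)$ meets the interval $(\alpha,\beta)$" as defining a set of triples $(\alpha,\beta,\varepsilon)$ indexed by $\theta$. As $\theta$ varies, at most $cq^p$ different collections of open cells are met, with $c$ independent of $q$ and $\varepsilon$. The probability that one of these collections contains $p+1$ of the random points is at most

$$\binom n{p+1}\,cq^p\left(\frac{2\nu}q\right)^{p+1}=O(1/q).$$

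Since $q$ is arbitrary, the lemma follows. **Q. E. D.**

**Proof of Theorem 3 :** Only $p<n$ needs attention, and this leaves finitely many topologies. By Lemma 3 it suffices to show that a pair protected by the $g$-fold replication is $\delta$-clear in the original net, with $\delta=1/(gn)$.

The replicated net has resultant input $gS$. This becomes $gS-t_i$ when one copy of link $i$ is disconnected.

(A) Suppose $t_0\le0$, and take the pattern with $S>0$. Protection gives $t_i<gS$ for $1\le i\le k$. The positive terms therefore sum to at most $kgS$. The negative terms have a smaller total magnitude, because $S>0$. Hence $\max_i|t_i|\le kgS\le ngS$.

(B) If $t_0>0$, take the pattern with $S<0$ and reverse all signs. **Q. E. D.**

## V An Explicit Gap for One Hidden Layer

Lemma 2 does not say how small $\varepsilon$ must be. For one hidden layer and the full fault model, a polynomially small gap is enough.

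The function $\gamma$ is piecewise twice continuously differentiable [11]. It is not affine on any interval, because $x$ and $\gamma(x)$ are algebraically independent in Lemma 4 of the appendix. After shrinking $I$, we may therefore assume $|\gamma''|\ge c>0$.

**Theorem 4 :** *Take the pairs at $n$ points of $I$ with spacing $|I|/n$, and let $\varepsilon<\min\{\frac12,\ c|I|^2/(6n^3)\}$. If the two patterns of each pair have opposite labels, a completely fault tolerant net with one hidden layer needs at least $n/2$ hidden units.*

**Proof :** Let there be $N<n/2$ hidden units. The output bias may be stuck at either of $\pm W$, so the total contribution of the output links must differ by more than $2W$ across each pair. A direct link from $y$ accounts for at most $2\varepsilon W<W$. Hence the output of some hidden unit differs by more than $1/N$ across the pair.

The resultant input of that unit has the form $w(y-\alpha x-\beta)$. Put $v=|\gamma(x)-\alpha x-\beta|$. If $v>\varepsilon$, the inequality $\varphi'(s)\le 2e^{-|s|}$ bounds the difference by

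$$4\varepsilon|w|e^{-|w|(v-\varepsilon)}\le\frac{2\varepsilon}{v-\varepsilon}.$$

So in all cases $v<(2N+1)\varepsilon\le n\varepsilon$.

Since $N<n/2$, one unit serves three pairs. At their abscissas, the second divided difference of $\gamma(x)-\alpha x-\beta$ has magnitude at least $c/2$ and at most $3n\varepsilon\,(n/|I|)^2$. This contradicts the choice of $\varepsilon$. **Q. E. D.**

## VI Partial Fault Tolerance

The nets simulated in [2] tolerated most faults but had a few critical parameters. On boundary tasks, no choice of weights removes the critical parameters of a small net. Theorem 3 leaves all but $p$ pairs exposed to some disconnection. In the full fault model, one fault can spoil that many pairs simultaneously.

**Theorem 5 :** *Fix a generic seed with $L$ hidden layers and an integer $n$. With probability tending to $1$ as $\varepsilon\to0$, every net with at most $L$ hidden layers and $p$ parameters that solves $\mathcal T(n,\varepsilon)$ has a single fault under which it misclassifies at least $n-p$ of the $2n$ patterns.*

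**Proof :** Let $Z\ge1$ bound the magnitudes of all inputs for small $\varepsilon$, so that $|t_i|\le ZW$. Apply Lemma 3 with $\delta=1/Z$ to the finitely many topologies with $p<n$. On at least $n-p$ pairs, both patterns have $|S|<W$. Set the output bias to whichever of $\pm W$ is farther from its value. This shifts $S$ by a fixed amount of magnitude at least $W$, and gives both patterns of each such pair the same class. **Q. E. D.**

If $p$ is a small fraction of $n$, this one fault reduces the net almost to chance.

## VII Conclusion

For every generic seed, there are tasks that it solves on which complete fault tolerance at the same depth needs unbounded redundancy. The cost is of the order of the number of patterns. From three hidden layers on, it is asymptotically one parameter per pair, the same as for pairs at arbitrary heights. On these tasks the preference for triplication and voting, which Phatak and Koren drew largely from simulations, holds against every design that adds no layer.

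The main limitation is the gap $\varepsilon$. For $L\ge2$ it is obtained by a compactness argument, and an explicit estimate remains open.

## VIII Appendix

The proof of Lemma 2 has two parts. Part (A) shows that $x$ and $y=\gamma(x)$ behave as independent variables under $L-1$ rounds of exponentiation. Part (B) deduces that every contribution to the output unit has the same leading term on both patterns of a pair, however large the weights are.

### (A) Independence along the boundary

Let $C\subset\mathbb R$ be a countable field that contains every real number definable from its elements. Assume that it contains the parameters of the seed, the frozen inputs, and the parameters defining $I$ and $\gamma$. Fix $x\in I\setminus C$ and $y=\gamma(x)$, and put

$$K_{-1}=C,\qquad K_0=C(x,y),\qquad K_j=K_{j-1}(e^u:u\in K_{j-1})\quad(j\ge1).$$

**Lemma 4 :** *The numbers $x,y$ are algebraically independent over $C$. There is a derivation $D$ of the field $\mathbb R$ that vanishes on $C$ and satisfies*

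$$Dx=0,\qquad Dy=1,\qquad De^u=e^uDu\quad\text{for all }u\in K_{L-2}.$$

We use Ax's theorem [15]. Let $\partial$ be a derivation of a field of characteristic zero, with constant field $C$. Suppose that $u_1,\dots,u_r$, $r\ge1$, are $\mathbb Q$-linearly independent modulo $C$, and that $\partial z_i=z_i\partial u_i$ with $z_i\ne0$. Then $C(u_1,\dots,u_r,z_1,\dots,z_r)$ has transcendence degree at least $r+1$ over $C$.

The use of poles in Step 2 is akin to their use in the identification of sigmoidal nets [16, 17].

**Proof :** Let $\Omega$ be the field of numbers $h(x)$, where $h$ is a function definable over $C$. It contains every $K_j$. Boundary points of subsets of $\mathbb R$ definable over $C$ lie in $C$. So each $h$ is differentiable near $x$, and it vanishes near $x$ if it vanishes at $x$.

Thus $\partial(h(x))=h'(x)$ is a well defined derivation of $\Omega$, with $\partial e^u=e^u\partial u$. If $h'(x)=0$, then $h(x)$ equals the value of $h$ at a nearby rational. The constant field is therefore $C$, and Ax's theorem applies.

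*Step 1. The defects total at most one.* Let $X_0=(x,y)$. For $j\ge1$, let $X_j$ be the family of exponentials of a $\mathbb Q$-basis of $K_{j-1}$ modulo $K_{j-2}$. Then $K_j$ is algebraic over $K_{j-1}(X_j)$, and hence over $C(X_0,\dots,X_j)$.

The *defect* of a finite subfamily $Y$ of $X_j$ is $|Y|$ minus its transcendence degree over $K_{j-1}$. The defect of level $j$ is the supremum over all such $Y$ and all choices of basis. A level is *free* if its defect is zero.

Take finite subfamilies $Y_0,\dots,Y_J$, with $Y_0=X_0$. Working downwards, enlarge them so that, for each $j\ge1$,

- the exponents in $Y_j$ are algebraic over $C(Y_0,\dots,Y_{j-1})$;
- $Y_j$ has the same transcendence degree over that field as over $K_{j-1}$.

This takes finitely many elements and does not lower any defect. The exponents, say $r$ in all, are linearly independent modulo $C$. The transcendence degree of $C(Y_0,\dots,Y_J)$ over $C$ is $r+2$ minus the total defect. It is at least $r+1$ by Ax's theorem, or by the transcendence of $x$ if $r=0$. So the defects of all levels total at most one.

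*Step 2. Sigmoids do not cancel at a free level.* Let level $j\ge1$ be free, let $u_i\in K_{j-1}$, and let $w_i\in C$ be linearly independent over $\mathbb Q$. We claim that

$$\sum_iw_i\varphi(u_i)\in K_{j-1}\quad\Longrightarrow\quad\text{every }u_i\in K_{j-2}.\tag{4}$$

Choose a $\mathbb Z$-basis $v_1,\dots,v_r$ of the group generated by the $u_i$ modulo $K_{j-2}$. The $z_k=e^{v_k}$ are algebraically independent over $K_{j-1}$. Each $e^{-u_i}$ is a positive element $\alpha_i\in K_{j-1}$ times a Laurent monomial in the $z_k$. That monomial is $1$ exactly when $u_i\in K_{j-2}$.

Substitute for the $z_k$ integer powers of one variable $t$, chosen so that no other of these monomials becomes $1$. Then

$$\sum_i\frac{w_i}{1+\alpha_it^{n_i}}$$

is a constant rational function, for certain integers $n_i$. If some $n_i\ne0$, let $\zeta\neq0$ be a complex root of its denominator. The residue at $\zeta$ is $-\zeta\sum w_i/n_i$, summed over the denominators that vanish there. This is nonzero by linear independence, a contradiction. So (4) holds.

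*Step 3. Levels $0,\dots,L-1$ are free.* Let $s^l_i\in K_{l-1}$ be the resultant inputs in layer $l$ of the seed at $(x,y)$, counting the output unit as layer $L+1$. For $l\ge1$,

$$s^{l+1}_k\equiv\sum_iw^l_{ki}\,\varphi(s^l_i)\pmod{K_{l-1}}.\tag{5}$$

Suppose that level $j\le L-1$ is not free. By Step 1, all other levels are free. Start from $s^{L+1}=F(x,y)=0$ and apply (4) and (5) at levels $L,L-1,\dots,j+1$. This gives

$$s^{j+1}_k\in K_{j-1}\quad\text{for all }k.\tag{6}$$

Layer $j+1$ has at least two units, and all $2\times2$ minors of its weight matrix are nonzero. If $j=0$, then (6) gives $x\in C$, which is false.

Let $j\ge1$. We show by induction on $l\le j$ that the $s^l_i$ are $\mathbb Q$-linearly independent modulo $K_{l-2}$. For $l=1$, compare coefficients of $x$, using that level $0$ is free. Next let $l<j$, and suppose that $\sum_kq_ks^{l+1}_k\in K_{l-1}$ for a nonzero rational vector $(q_k)$. The numbers $\sum_kq_kw^l_{ki}$ are linearly independent over $\mathbb Q$. By (4) and (5), every $s^l_i$ lies in $K_{l-2}$, contrary to the induction hypothesis.

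The $e^{s^j_i}$ therefore form a subfamily of $X_j$ for a suitable basis. But (5) and (6) impose two independent linear equations over $K_{j-1}$ on the $\varphi(s^j_i)$, which generate the same field as the $e^{s^j_i}$. So level $j$ has defect at least two, contradicting Step 1.

*Step 4. Construction of $D$.* In characteristic zero, a derivation can be prescribed arbitrarily on algebraically independent elements, and it extends to algebraic extensions. By Step 3, we may set $D=0$ on $C$, $Dx=0$, $Dy=1$, and then $De^u=e^uDu$ on $X_1,\dots,X_{L-1}$ in turn.

For any $u\in K_{j-1}$, a positive integer multiple of $u$ is an integer combination of basis elements plus an element of $K_{j-2}$. Logarithmic differentiation and induction on $j\le L-1$ give $De^u=e^uDu$. Finally, extend $D$ to $\mathbb R$. **Q. E. D.**

### (B) Proof of Lemma 2

Let $T_{\rm an}$ be the theory of the ordered real field with all restricted analytic functions, inversion and roots. A *monomial group* of a model is a group of positive elements that meets each archimedean class of nonzero elements exactly once. For an ordered abelian group $\mathfrak M$, written multiplicatively, $\mathbb R((\mathfrak M))$ is the Hahn field of series $\sum c_mm$ with reverse well ordered support.

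The following facts are from van den Dries, Macintyre and Marker [18, Sections 2 and 3].

- **(F1)** $T_{\rm an}$ is o-minimal, eliminates quantifiers and has universal axioms. In particular, the type of an element over a submodel is determined by its cut.
- **(F2)** If $\mathfrak M$ is divisible, then $\mathbb R((\mathfrak M))$ is a model, with analytic functions evaluated by Taylor series.
- **(F3)** A model with monomial group $\mathfrak M$ embeds into $\mathbb R((\mathfrak M))$ by a map fixing $\mathfrak M$.
- **(F4)** The model generated by a model $A$ and one element $z$ has as its value group the divisible hull of that of the field $A(z)$. So it has countably many archimedean classes if $A$ does.

Adjoining one exponential at a time, as in Step 3 below, is adapted from the same paper.

Let $M$ be a $(2^{\aleph_0})^+$-saturated elementary extension of the real field with restricted analytic functions and $\exp$. We write $o(1)$ for an infinitesimal.

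**Claim :** *If $\theta\in M^p$ and $\varepsilon\in M$ is a positive infinitesimal, then $B(\theta,\varepsilon)$, interpreted in $M$, contains only countably many real numbers.*

An interval of real length $\omega$ inside $I$ contains uncountably many reals. So the Claim gives the conclusion of Lemma 2 in $M$, with any positive infinitesimal as $\varepsilon_1$. The conclusion is a first order sentence, and therefore holds in $\mathbb R$. It remains to prove the Claim.

*Step 1. Expanding the parameters.* Start with the $T_{\rm an}$-submodel of $M$ generated by $\theta$ and $\varepsilon$. Adjoin the logarithm of one positive element from each archimedean class, and repeat countably often. By (F4), the union $A$ has countably many classes. It is closed under logarithms of positive elements, since $\log$ is analytic at every positive real.

The positive elements of $A$ form a $\mathbb Q$-vector space under multiplication. Choose a complement $\mathfrak M_0$, containing $\varepsilon$, to the subspace of elements in the class of $1$. This is a countable divisible monomial group. By (F3), identify $A$ with a submodel of $\mathbb R((\mathfrak M_0))$. By (F1) and saturation, the inclusion $A\to M$ extends to an embedding $\iota:\mathbb R((\mathfrak M_0))\to M$.

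The entries of $\theta$ and the series $\log m$, $m\in\mathfrak M_0$, have countably many coefficients in all. Choose the field $C$ of part (A) to contain them. Fix a real $x\in I\setminus C$, and take $y$, $K_j$ and $D$ from part (A). We show that $x\notin B(\theta,\varepsilon)$.

*Step 2. Two evaluations of one series.* We enlarge $\mathfrak M_0$ finitely many times, always to a countable divisible group $\mathfrak M$. Write $H=\mathbb R((\mathfrak M))$, and let $H_j$ be the subfield of series with coefficients in $K_j$. Define

$$\tau_\pm\Big(\sum_mc_mm\Big)=\sum_m\sum_{i\ge0}\frac{D^ic_m}{i!}(\pm\varepsilon)^im.$$

Since $\varepsilon$ is a monomial smaller than $1$, this is a well defined Hahn series. The maps $\tau_\pm$ respect summable families and preserve leading terms. They are field homomorphisms by the Leibniz rule.

We maintain two $T_{\rm an}$-embeddings $\iota_\pm:H\to M$ extending $\iota$, and put $\rho_\pm=\iota_\pm\circ\tau_\pm$. If $f$ has leading term $cm$, then

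$$\rho_\pm(f)=(c+o(1))\,\iota_\pm(m).\tag{7}$$

The maps $\rho_\pm$ fix $\theta$, $x$ and the frozen inputs, while $\rho_\pm(y)=y\pm\varepsilon$. They therefore produce the two patterns of the pair at $x$.

The hidden units of the net with parameters $\theta$ are processed layer by layer. While layer $j+1$ is being processed, every $m\in\mathfrak M$ will have a series $\lambda(m)\in H_j$ such that

$$\iota_\pm(m)=\exp\rho_\pm(\lambda(m))\quad\text{for both signs.}\tag{8}$$

Initially $\lambda(m)=\log m$ works, because its coefficients lie in $C$.

*Step 3. Adjoining an exponential.* Let $f\in H_j$. We arrange, keeping (8), that $f-\lambda(m)$ is bounded for some $m\in\mathfrak M$.

Suppose that this is not yet so, and put $z_\pm=\exp\rho_\pm(f)$. By (7) and (8), the ratio $z_\pm/\iota_\pm(m)$ is infinite if $f>\lambda(m)$ and infinitesimal if $f<\lambda(m)$. The alternative is the same for both signs.

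Form $\mathfrak M'=\mathfrak M\times\mu^{\mathbb Q}$, ordered through the injection $m\mu^q\mapsto\iota_+(m)z_+^q$. Each of $\iota_\pm$ carries the cut of $\mu$ over $H$ to the cut of $z_\pm$ over $\iota_\pm(H)$, since both cuts are determined by the comparisons with monomials just described. By (F1), (F2) and saturation, $\iota_\pm$ extends to $\mathbb R((\mathfrak M'))$ with $\mu\mapsto z_\pm$. Put $\lambda(m\mu^q)=\lambda(m)+qf$. Then (8) persists, and $f-\lambda(\mu)=0$.

We may now write $f=\lambda(m)+c+\xi$, with $c\in K_j$ and $\xi\in H_j$ infinitesimal. Consequently

$$\exp\rho_\pm(f)=(e^c+o(1))\,\iota_\pm(m).\tag{9}$$

If $j\le L-2$, there is also the exact identity

$$\exp\rho_\pm(f)=\rho_\pm(E),\qquad E=m\,e^c\sum_{i\ge0}\frac{\xi^i}{i!}\in H_{j+1}.\tag{10}$$

To prove it, consider the ring homomorphism $J:\mathbb R\to\mathbb R[[X]]$ given by $J(u)=\sum_i(D^iu)X^i/i!$. It satisfies $J(u)'=J(Du)$. Lemma 4 gives $De^c=e^cDc$, so $J(e^c)'=J(e^c)J(c)'$. Hence $J(e^c)=e^c\exp(J(c)-c)$. Setting $X=\pm\varepsilon$ gives $\tau_\pm(e^c)=\exp\tau_\pm(c)$.

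Also $\tau_\pm(\exp\xi)=\exp\tau_\pm(\xi)$, by summability. Finally, $\iota_\pm$ commutes with $\exp$ on bounded elements, being a $T_{\rm an}$-embedding. Together with (8), these facts give (10).

*Step 4. The hidden layers.* By induction on $l\le L$, each unit of layer $l$ has resultant inputs $\rho_\pm(s)$ on the two patterns, for a single $s\in H_{l-1}$. Indeed, if $l\le L-1$, then (10) with $f=-s$ shows that its outputs are the images under $\rho_\pm$ of $a/(1+E)-b\in H_l$.

Call two values $v_\pm\in M$ *matched* if both are zero, or if

$$v_\pm=(c+o(1))\,\iota_\pm(m)$$

for one real $c\ne0$ and one $m\in\mathfrak M$. Products of matched values are matched. By (7), the inputs, the parameters and the outputs of layers $1,\dots,L-1$ are matched. For a unit of layer $L$, with resultant inputs $\rho_\pm(s)$, there are three cases.

(i) The sigmoid is symmetric and $s$ is infinitesimal or zero. The outputs are $(\varphi'(0)+o(1))\rho_\pm(s)$, and they are matched by (7).

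(ii) The sigmoid is asymmetric and $s$ is negative and infinite. The outputs are $(1+o(1))\exp\rho_\pm(s)$, and they are matched by (9).

(iii) In every other case, both outputs are infinitely close to the same nonzero real number. They are matched with $m=1$.

*Step 5. The output unit.* All the contributions $t_{i,\pm}$ are now matched. If they are all zero, the pair is not $\delta$-clear. Otherwise let $m$ be the largest monomial that occurs. Then

$$t_{i,\pm}=(c_i+o(1))\,\iota_\pm(m),$$

where the real numbers $c_i$ are not all zero and do not depend on the sign.

If $\sum_ic_i\ne0$, then $S$ has the same sign on both patterns. If $\sum_ic_i=0$, then $|S|/\max_i|t_i|$ is infinitesimal on both. In neither case is the pair $\delta$-clear. So every real point of $B(\theta,\varepsilon)$ lies in the countable set $C$. This proves the Claim and Lemma 2. **Q. E. D.**
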